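# TARA\*: Anytime Weighted A\* with a Bounded Total Number of Expansions per State

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner with little time needs a quick first solution and a guarantee that improves as the search goes on. ARA\* provides both. Given a consistent heuristic, its iteration with weight $\epsilon$ finds a solution within a factor $\epsilon$ of optimal. However, it may expand a state again in every iteration.

We present TARA\*, which visits new states in weighted A\* order but repairs old ones by a different rule. Consider a finite graph with positive costs and any nonincreasing sequence of weights between $W$ and $1$. With a consistent heuristic, TARA\* keeps the guarantee of ARA\* at every weight and expands each state at most **twice in the whole run**. For any $\rho>1$, with $\lceil\log_\rho W\rceil$ further expansions per state, it also comes within a factor $\rho$ of the sharper min-max bound of weighted A\* with unlimited reopening. With an arbitrary admissible heuristic, $O(\delta^{-1}\log(2W/\delta))$ expansions per state give a factor $1+\delta$ of that bound, for $0<\delta\le1$. Among reopening policies for weighted A\* that prove their bounds through $g$-values, two expansions are necessary, and the term $\log_\rho W$ is optimal up to a factor of two.

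**Keywords:** anytime search, weighted heuristics, re-expansions, inconsistent heuristics

## 1 Introduction

When an optimal plan takes too long to compute, a common remedy is to multiply the heuristic of A\* by a weight $\epsilon>1$ [12]. Likhachev, Gordon and Thrun [9] built the anytime algorithm ARA\* on this idea. It lowers $\epsilon$ over a series of iterations and reuses earlier work. For a consistent heuristic, they prove that each iteration expands a state at most once and returns a solution of cost at most $\epsilon C^*$, where $C^*$ is the optimal cost.

This analysis has three limitations. First, $K$ iterations can expand most states $K$ times. Second, weighted A\* with unlimited reopening satisfies a sharper bound than $\epsilon C^*$, namely the min-max value $F_\epsilon$ of Dechter and Pearl [4] (see also [8]). ARA\* can miss this bound by a factor close to $\epsilon$, and postponing re-expansions can also make it visit more states [6]. Third, the heuristic must be consistent. The inconsistent case is set aside in a footnote of [9].

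Later work has addressed these points separately.

- Other priority functions avoid reopening within a single search with a consistent heuristic [2, 5].
- Optimistic search [15, 3] and Multi-Heuristic A\* [1] pair an aggressive search with a cautious one that proves the bound. The anytime version of the latter [11] allows two expansions per state in each iteration.
- Without reopening, the loss in cost is at most the total inconsistency along an optimal path, and this is tight [16]. Policies that repair such solutions are studied in [13].
- For optimal search with inconsistent heuristics, Martelli's algorithm B [10] makes $O(n_*^2)$ expansions. Budgeted Graph Search [7] makes $O(n_*\log C^*)$ for integer costs. Here $n_*$ counts the states reachable without exceeding the $f$-value $C^*$.

We propose TARA\* (Trailing ARA\*), which addresses all three limitations. Its number of expansions per state does not depend on the number of iterations, the size of the graph or the edge costs. We know of no earlier algorithm that has such a bound while following weighted A\* order and proving a guarantee at every weight.

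Several ingredients are borrowed. The two orderings come from [15, 1], repair in order of $g$ below a threshold comes from [10], and geometrically growing thresholds appear in [14, 7]. Our contribution is to let the repair wait behind the weighted search, and to normalize the threshold so that one repair remains valid across changes of weight. For inconsistent heuristics we also stop repairing states whose values have become negligible, in the spirit of scaling algorithms, and show that the resulting errors do not accumulate.

Section 2 gives the algorithm and its properties. Section 3 separates it from ARA\* and states lower bounds. The proofs of the theorems are in the appendix.

## 2 The TARA\* Algorithm

### 2.1 Weighted A\* and the Min-Max Bound

We search a finite directed graph with edge costs $c(s,s')>0$, in which $s_{goal}$ is reachable from $s_{start}$. A heuristic is a finite function $h\ge0$ with $h(s_{goal})=0$. It is *admissible* if it never exceeds the cost of reaching the goal. It is *consistent* if $h(s)\le c(s,s')+h(s')$ on every edge, which implies admissibility.

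Let $g^*(s)$ be the least cost of a path from $s_{start}$ to $s$, and let $C^*=g^*(s_{goal})$. The search stores an upper bound $g(s)$ on $g^*(s)$ and uses the priority $f(s)=g(s)+\epsilon h(s)$. The weight takes the values
$$W\ge\epsilon_1\ge\epsilon_2\ge\dots\ge\epsilon_K\ge1,$$
which may be chosen during the run.

For a path $\pi$ from $s_{start}$, let $g_\pi(x)$ be its cost up to the state $x$. Define
$$F_\epsilon(\pi)=\max_{x\in\pi}\bigl(g_\pi(x)+\epsilon h(x)\bigr),\qquad F_\epsilon(s)=\min_{\pi\text{ ending at }s}F_\epsilon(\pi),\qquad F_\epsilon=F_\epsilon(s_{goal}).$$
Suppose $h$ is admissible, and let $h_{\max}$ be its largest value on some optimal solution path. Every $x$ on that path has $g^*(x)+h(x)\le C^*$, so
$$C^*\le F_\epsilon\le C^*+(\epsilon-1)h_{\max}\le\epsilon C^*. \tag{1}$$

### 2.2 TARA\*: Repair Behind the Search

As in the appendix of [9], $v(s)$ is the value of $g(s)$ at the latest expansion of $s$, and is $\infty$ before the first. We use the normalized priority
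$$\mathrm{key}(s)=f(s)/\epsilon=g(s)/\epsilon+h(s).$$
The algorithm keeps a threshold $\lambda$, whose growth is controlled by a parameter $\rho$. It has two modes.

- **Consistent mode.** Here $1<\rho\le\infty$, $\gamma=0$ and $\mathrm{rank}(s)=g(s)+h(s)$. No state is retired. If $\rho=\infty$, every product with $\rho$ is read as $\infty$.
- **General mode.** Here $1<\rho<\infty$, $0<\gamma<1$ and $\mathrm{rank}(s)=g(s)$. A state is *retired* when $v(s)\le\gamma\lambda$.

The current values determine three sets:
$$\begin{aligned}
OPEN&=\{s: g(s)<v(s)=\infty\},\\
INCONS&=\{s: g(s)<v(s)<\infty,\ s\text{ is not retired}\},\\
E&=\{s\in OPEN\cup INCONS:\mathrm{key}(s)\le\lambda\}.
\end{aligned}$$

```
procedure Expand(s)
01  v(s) = g(s)
02  for each successor s' of s
03    if g(s) + c(s,s') < g(s')
04      g(s') = g(s) + c(s,s');  parent(s') = s

procedure ImprovePath()
05  loop
06    while E is empty
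07      μ = least key in OPEN ∪ INCONS;  λ = ρ·μ
08    u = a state of least rank in E
09    if u ∈ INCONS then Expand(u)
10    else
11      s = a state of least key in OPEN (s_goal wins ties)
12      if s = s_goal then return
13      Expand(s)
```
*Figure 1: The ImprovePath function of TARA\*.*

The repair works through $E$ in order of rank. If its next state $u$ has never been expanded, the repair waits and weighted A\* takes a step (lines 11–13). Thus every first expansion is of a state with least $f$-value in $OPEN$. If no expanded state is ever improved, as in a tree, TARA\* and ARA\* make the same expansions up to ties.

### 2.3 TARA\*: Successive Weights

```
procedure Main()
14  g = v = ∞ for all states (set lazily);  g(s_start) = 0
15  μ = h(s_start);  λ = ρ·μ
16  for k = 1, ..., K
17    ε = ε_k;  ImprovePath();  publish the parent path of s_goal
```
*Figure 2: The main function of TARA\*.*

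The *parent path* of a state is found by following parent pointers back to $s_{start}$. Nothing is reset between calls. Lowering $\epsilon$ leaves ranks unchanged and can only raise keys, so the repair continues from where it stopped.

Three heaps suffice: $OPEN$ by key, $E$ by rank, and the rest of $OPEN\cup INCONS$ by key. They are rebuilt when the weight changes, like the queue of ARA\*. The algorithm stores a constant number of values per state and no edges.

### 2.4 Theoretical Properties of the Algorithm

The first theorem contains the guarantee of [9, Theorem 1] and adds the min-max bound.

**Theorem 1.** *Let $h$ be consistent and run TARA\* in consistent mode. At every exit from ImprovePath, each state $s$ with $f(s)\le\min_{s'\in OPEN}f(s')$ satisfies*
$$g^*(s)\le g(s)\le\min\{\epsilon g^*(s),\ \rho F_\epsilon(s)-\epsilon h(s)\},$$
*and its parent path costs at most $g(s)$. In particular, the published solution costs at most $\min\{\epsilon C^*,\rho F_\epsilon\}$. Moreover, no state is ever expanded with an $f$-value above $\rho F_\epsilon$, for the current weight $\epsilon$.*

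The second replaces the bound per call in [9, Theorem 2] by a bound for the whole run.

**Theorem 2.** *Under the assumptions of Theorem 1, every call terminates. Over all calls together, each state is expanded at most twice if $\rho=\infty$, and at most $2+\lceil\log_\rho W\rceil$ times otherwise.*

For example, one schedule in [9] starts at $3$ and decreases in steps of $0.02$. Continued down to $1$, it has 101 calls, so the bound of [9] is 101 expansions per state. TARA\* proves the same factors with two. With seven, it also guarantees cost at most $1.25F_\epsilon$ in every call.

The next theorem does not need consistency.

**Theorem 3.** *Let $h$ be any heuristic and let $0<\delta\le1$. Run TARA\* in general mode with $\rho=1+\delta/2$ and $\gamma=\delta/(2+2\delta)$. Whenever a state $s$ is expanded, or ImprovePath exits with $s=s_{goal}$,*
$$f(s)\le(1+\delta)F_\epsilon(t)\quad\text{for every state $t$ not expanded before that moment.}\tag{2}$$
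*In particular, the published solution costs at most $(1+\delta)F_\epsilon$. Every call terminates, and over all calls together each state is expanded at most*
$$1+\lceil\log_\rho(W/\gamma)\rceil=O\bigl(\delta^{-1}\log(2W/\delta)\bigr)$$
*times.*

**Corollary 4.** *In Theorem 3, let $h$ be admissible. Then each published solution costs at most $(1+\delta)\epsilon C^*$. After any call, a separate pass in Dijkstra order yields a solution of cost at most $F_\epsilon\le\epsilon C^*$. This pass expands each state at most once, and only at $f$-values below $(1+\delta)F_\epsilon$.*

Thus any nonincreasing sequence of target factors $w_k\ge1+\delta$ can be met without extra passes, using the weights $w_k/(1+\delta)$. With the single weight $1$ and one extra pass, we obtain an optimal path for any admissible heuristic using $O(\delta^{-1}\log(2/\delta))$ expansions per state. This is incomparable with [7]. Our overhead does not depend on the costs, but we may visit states with $f$-values up to $(1+\delta)C^*$.

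## 3 Worst-Case Study

### 3.1 Solution Quality

ARA\* does not satisfy the min-max bound of Theorem 1. Fix $\epsilon>1$ and $m\ge2$. Take states $x_0=s_{start},x_1,\dots,x_{m+1}=s_{goal}$ with $h=0$, and states $y_1,\dots,y_{m+1}$ with $h=1$. For $1\le i\le m+1$, add edges with costs
$$c(x_{i-1},x_i)=\epsilon,\qquad c(x_{i-1},y_i)=1/m,\qquad c(y_i,x_i)=1.$$
Also add an edge of cost $m\epsilon$ from $s_{start}$ to $s_{goal}$. The heuristic is consistent.

For $1\le i<m$, the first call of ARA\* expands $x_i$ with $f=i\epsilon$ and then $y_i$ with $f=i\epsilon+1/m$. Any improvement to $x_i$ arrives after $x_i$ is closed, so it is not passed on. The call ends with the direct edge, of cost $m\epsilon$.

The path through all the $y_i$ shows that $F_\epsilon\le m+2+\epsilon$. The first solution of TARA\* therefore costs at most $\rho(m+2+\epsilon)$. As $m$ grows, the ratio of $m\epsilon$ to this bound tends to $\epsilon/\rho$.

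### 3.2 Number of Expansions

A *reopening policy* is any algorithm that starts from line 14, changes $g$-values only through Expand, never expands the goal, and expands a state for the first time only when that state has least $f$-value in $OPEN$. It may re-expand states whenever it likes, and it may know the whole graph. Both ARA\* and TARA\* are reopening policies.

**Theorem 5.** *Let $N\ge1$ and $W>1$.*

*(a) Let $\rho\ge1$, and let $m\ge1$ be an integer with $\rho^{2m}<W$. There is an instance with $N+m+3$ states, a consistent heuristic and $m+1$ weights decreasing from $W$ to $1$, with the following property. Every reopening policy that ends each call with $g(s_{goal})\le\rho F_\epsilon$ expands $N$ states at least $m+1$ times each. So does ARA\*.*

*(b) On the instance of (a) with $m=\rho=1$, every reopening policy that ends each call with $g(s_{goal})\le\epsilon C^*$ expands $N$ states at least twice each.*

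*(c) For $0<\delta\le1$, there is an instance with $N+O(1/\delta)$ states, an admissible heuristic and the single weight $1$, on which every reopening policy that terminates and satisfies (2) expands $N$ states at least $\lceil1/(2\delta)\rceil$ times each.*

For $\rho>1$, part (a) gives a lower bound of $\lceil\frac12\log_\rho W\rceil$, against $2+\lceil\log_\rho W\rceil$ in Theorem 2. Taking $\rho=1$ and $m=N$ in (a) shows that ARA\* can make $\Omega(n^2)$ expansions on $n$ states, for any fixed $W>1$. TARA\* with $\rho=\infty$ proves the same factors with at most $2n$.

By (a) and (c), the count in Theorem 3 is optimal among reopening policies up to a factor $O(\log(2/\delta))$. When $W\ge1/\delta$, it is optimal up to a constant.

These lower bounds concern guarantees on $g$-values, as in Theorem 1 of [9]. They do not cover algorithms that promise only a good extracted path.

## 4 Conclusions

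With a consistent heuristic, two expansions per state suffice to prove the ARA\* bound at every weight of an anytime run. A bounded number of further expansions recovers the bound of unlimited reopening to any fixed accuracy, and this remains possible without consistency.

These are worst-case results, and we report no experiments. TARA\* and ARA\* may visit different states, so we do not claim that TARA\* is faster on every instance. The factor of two between Theorems 2 and 5(a), and the factor $\log(2/\delta)$ between Theorems 3 and 5(c), remain open.

## A TARA\*: The Proofs

### A.1 Notations

Line numbers refer to Figures 1 and 2. All invariants refer to moments between executions of Expand. We write $f^*(s)=g^*(s)+h(s)$. An *epoch* is a maximal period during which $\lambda$ is constant. It may span several calls. A *re-expansion* is an expansion on line 09. All first expansions take place on line 13.

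### A.2 Proofs

Section A.2.1 establishes basic properties of the loop, and Section A.2.2 proves the two main invariants. Correctness, efficiency and the lower bounds follow.

#### A.2.1 Properties of the search loop

The first lemma collects standard facts (compare [9]).

**Lemma 6.** *The following hold for every reopening policy.*

1. *The $g$- and $v$-values never increase, $g(s_{start})=0$, and $g^*\le g\le v$.*
2. *Every edge satisfies $g(s')\le v(s)+c(s,s')$.*
3. *A finite $g(s)$ is the cost of a path $\pi$ to $s$ on which each earlier state $x$ was once expanded with $g(x)=g_\pi(x)$.*
4. *If $g(s)$ is finite, the parent path of $s$ exists and costs at most $g(s)$.*

**Proof.** Items 1–3 hold initially and are preserved by lines 01–04. For item 4, line 04 establishes $g(s)\ge g(\mathrm{parent}(s))+c(\mathrm{parent}(s),s)$, and later decreases of the parent's value preserve this. Costs are positive, so following parents strictly decreases $g$ and must end at $s_{start}$. Summing the inequalities bounds the cost. ∎

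**Lemma 7.** *$OPEN$ is never empty, and the loop on lines 06–07 terminates. The threshold never decreases, and retired states stay retired. If $\rho<\infty$, $a>0$ and $R\ge1$, then at most $\lceil\log_\rho R\rceil$ epochs have their threshold in $[a,Ra)$.*

**Proof.** The goal is never expanded. On a path to the goal, the first unexpanded state has finite $g$-value by Lemma 6, so it lies in $OPEN$. If $\rho=\infty$, then $E\supseteq OPEN$ and line 07 is never reached.

Let $\rho<\infty$. On line 07 the set $E$ is empty, so the new $\mu$ exceeds the old threshold $\lambda'$. Hence the new threshold exceeds $\rho\lambda'$. Since $v$-values never increase, retirement is permanent. After line 07, the state attaining $\mu$ is in $E$ unless it has just retired. Each state retires at most once, so the loop terminates.

Finally, if $j\ge1$ thresholds lie in $[a,Ra)$, then $\rho^{j-1}a<Ra$. This gives $j\le\lceil\log_\rho R\rceil$. ∎

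**Lemma 8.** *Every state selected on line 08 or line 11 belongs to $E$. In general mode, and in consistent mode with a consistent heuristic, each state is re-expanded at most once per epoch.*

**Proof.** On line 08 we have $u\in E$. On line 11 we also have $u\in OPEN$, so $\mathrm{key}(s)\le\mathrm{key}(u)\le\lambda$ and $s\in E$.

Suppose that expanding a state $x$ lowers $g(y)$. Then the new rank of $y$ satisfies
$$\mathrm{rank}(y)\ge\mathrm{rank}(x). \tag{3}$$
This follows from $c(x,y)>0$ in general mode, and from $c(x,y)+h(y)\ge h(x)$ in consistent mode.

Within an epoch, a state can enter $E$ or change its rank only when its $g$-value is lowered. In particular, lowering $\epsilon$ adds no state to $E$. Every state is in $E$ when it is chosen for expansion, so by (3) the least rank in $E$ never decreases during an epoch.

Now let $u$ be re-expanded with rank $r$, the least rank in $E$. By (3), every later assignment on line 04 in this epoch produces a rank of at least $r$. Lowering $g(u)$ would produce a rank below $r$. So $g(u)=v(u)$ for the rest of the epoch, and $u$ does not return to $INCONS$ during it. ∎

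#### A.2.2 Main theorems

The first invariant says that every path lying well below the threshold has been explored and repaired. Retirement contributes a single error term, however many retired states the path contains.

**Theorem 9.** *In either mode and at any time, let $\pi$ be a path from $s_{start}$ with $F_\epsilon(\pi)<(1-\gamma)\epsilon\mu$. Then $v(x)\le g_\pi(x)+\gamma\mu$ for every $x\in\pi$.*

**Proof.** While $\mu$ has its initial value $h(s_{start})$, no such path exists, because $F_\epsilon(\pi)\ge\epsilon h(s_{start})$.

Otherwise, consider the moment at which line 07 computed the current $\mu$. Let $\epsilon'\ge\epsilon$ be the weight at that moment, and let $\lambda'<\mu$ be the threshold about to be replaced. Since $v$-values never increase, it suffices to prove the claim at that moment. We use induction along $\pi$.

Let $x\in\pi$. We have $g(x)\le g_\pi(x)+\gamma\mu$. This is immediate for $s_{start}$. For any other state it follows from Lemma 6(2) and the induction hypothesis for its predecessor. Since $\epsilon'\ge\epsilon\ge1$,
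$$\frac{g(x)}{\epsilon'}+h(x)\le\frac{g_\pi(x)}{\epsilon}+h(x)+\gamma\mu\le\frac{F_\epsilon(\pi)}{\epsilon}+\gamma\mu<\mu.$$
But $\mu$ is the least key in $OPEN\cup INCONS$, so $x$ is in neither set. Two cases remain.

- If $v(x)=g(x)$, then $v(x)\le g_\pi(x)+\gamma\mu$.
- If $x$ is retired, then $v(x)\le\gamma\lambda'\le\gamma\mu$.

In both cases the claim holds for $x$. ∎

The second invariant says that, with a consistent heuristic, the repair supplies a lower bound for every state whose value is not yet exact.

**Theorem 10.** *Let $h$ be consistent and use consistent mode. When line 08 selects $u$, every state $s$ with $g(s)>g^*(s)$ satisfies*
$$\mathrm{rank}(u)\le f^*(s)\qquad\text{or}\qquad\lambda<f^*(s).$$

**Proof.** Take an optimal path to $s$, and let $x$ be its first state with $v(x)>g^*(x)$. Such a state exists because $v(s)\ge g(s)>g^*(s)$. Either $x=s_{start}$, or the predecessor of $x$ has $v=g^*$. In both cases Lemma 6 gives $g(x)=g^*(x)<v(x)$. No state is retired, so $x\in OPEN\cup INCONS$.

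Consistency along the path gives
$$\mathrm{key}(x)\le\mathrm{rank}(x)=f^*(x)\le f^*(s).$$
If $x\in E$, then $\mathrm{rank}(u)\le\mathrm{rank}(x)\le f^*(s)$. Otherwise $\lambda<\mathrm{key}(x)\le f^*(s)$. ∎

#### A.2.3 Correctness of TARA\*

**Corollary 11.** *Let $\rho<\infty$. If $s$ is selected on line 08 or line 11, and $t$ has not yet been expanded, then $f(s)\le\frac{\rho}{1-\gamma}F_\epsilon(t)$.*

**Proof.** Since $v(t)=\infty$, Theorem 9 gives $F_\epsilon(t)\ge(1-\gamma)\epsilon\mu$. By Lemma 8, $f(s)\le\epsilon\lambda=\rho\epsilon\mu$. ∎

**Proof of Theorem 1.** At an exit, the state $u$ last selected on line 08 lies in $OPEN$. So a state $s$ as in the theorem satisfies
$$\mathrm{key}(s)\le\mathrm{key}(u)\le\min\{\mathrm{rank}(u),\lambda\}. \tag{4}$$

We first show that $g(s)\le\epsilon g^*(s)$. This is clear if $g(s)=g^*(s)$. Otherwise, Theorem 10 and (4) give
$$g(s)/\epsilon+h(s)\le g^*(s)+h(s),$$
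which is the required inequality.

Next let $\rho<\infty$. We show that $f(s)\le\rho F_\epsilon(s)$. If $F_\epsilon(s)\ge\epsilon\mu$, then (4) gives $f(s)\le\rho\epsilon\mu\le\rho F_\epsilon(s)$. Otherwise, apply Theorem 9 with $\gamma=0$ to a path $\pi$ attaining $F_\epsilon(s)$. It gives $g(s)\le v(s)\le g_\pi(s)$, and hence $f(s)\le F_\epsilon(s)$.

Lemma 6 gives $g^*(s)\le g(s)$ and the bound on the parent path. At an exit the goal has least $f$-value in $OPEN$, so all these bounds apply to it. The last assertion is Corollary 11 with $t=s_{goal}$. ∎

**Proof of the cost bounds in Theorem 3.** The parameters satisfy $\rho/(1-\gamma)=1+\delta$, so Corollary 11 gives (2). At an exit, take $s=t=s_{goal}$ and apply Lemma 6(4). ∎

**Proof of Corollary 4.** The first assertion follows from (1) and Theorem 3.

For the second, let $U\le(1+\delta)F_\epsilon$ be the cost of the published solution. Run Dijkstra's algorithm from $s_{start}$ with separate labels $d$, discarding every tentative label with $d(x)+\epsilon h(x)\ge U$. This expands each state at most once, and only at $f$-values below $U$.

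If $U\le F_\epsilon$, keep the published solution. Otherwise, let $\pi$ attain $F_\epsilon<U$. No label of at most $g_\pi(x)$ is discarded at a state $x\in\pi$. By induction along $\pi$, each such $x$ receives a final label of at most $g_\pi(x)$. Thus $d(s_{goal})\le g_\pi(s_{goal})\le F_\epsilon$. ∎

#### A.2.4 Efficiency of TARA\*

The start state is never improved, so it is expanded at most once. Fix another expanded state $s$. Let $g_0>0$, $\epsilon_0\le W$ and $\lambda_0$ be its $g$-value, the weight and the threshold at its first expansion. By Lemmas 7 and 8, every threshold from then on satisfies
$$\lambda\ge\lambda_0\ge g_0/\epsilon_0+h(s). \tag{5}$$

**Proof of Theorem 2.** After an expansion with $g(s)=g^*(s)$, the state is never expanded again. So there is at most one re-expansion of this kind.

Consider a re-expansion with $g(s)>g^*(s)$. Then $\mathrm{rank}(s)>f^*(s)$, so Theorem 10 with $u=s$ gives $\lambda<f^*(s)$. This is impossible when $\rho=\infty$, which proves the bound of two.

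When $\rho<\infty$, inequality (5) also gives $\lambda\ge f^*(s)/W$. By Lemma 7, at most $\lceil\log_\rho W\rceil$ epochs have a threshold in $[f^*(s)/W,\,f^*(s))$. By Lemma 8, each contains at most one re-expansion of $s$. Adding the first expansion and the exact one gives the stated bound.

Every pass through the outer loop expands a state or returns. The graph is finite, so every call terminates. ∎

**Proof of the remaining claims in Theorem 3.** At a re-expansion, $s$ is not retired, so $\gamma\lambda<v(s)\le g_0$. Together with (5), this gives $\lambda\in[g_0/W,\ g_0/\gamma)$. Lemmas 7 and 8 allow at most $\lceil\log_\rho(W/\gamma)\rceil$ re-expansions. The asymptotic form follows from $\ln\rho\ge\delta/3$ and $\gamma\ge\delta/4$. Termination follows as above. ∎

#### A.2.5 Lower bounds

**Proof of Theorem 5(a).** Choose $q$ with $\rho<q<W^{1/(2m)}$, and let $z=W^{1/m}/q$, so that $z>q$. Number the calls $i=0,\dots,m$ and set
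$$\epsilon_i=(qz)^{m-i},\qquad G_i=q^{m-i},\qquad H_i=G_i/\epsilon_i=z^{i-m}.$$
The states are $s_{start}$, $b_0,\dots,b_m$, $p_1,\dots,p_N$ and $s_{goal}$. For a small $\eta>0$, the edges are:

- $s_{start}\to b_i$, of cost $\eta$;
- $b_i\to p_1$, of cost $G_i-(N+1)\eta$;
- the $N$ edges of the chain $p_1\to\dots\to p_N\to s_{goal}$, each of cost $\eta$.

Let $h(b_i)=H_i-(N+1)\eta$, and let $h=0$ elsewhere. For $j>i$ we have $\epsilon_iH_j\ge zG_i>qG_i$. We can therefore choose $\eta<H_0/(N+1)$ so small that
$$\eta+\epsilon_ih(b_j)>qG_i\qquad\text{for all }j>i. \tag{6}$$
Since $H_i\le1\le G_i$, all costs are positive and $h$ is consistent. The solution path $\pi_i$ through $b_i$ costs $G_i$. Also $\eta+\epsilon_ih(b_i)\le\epsilon_iH_i=G_i$, so $F_{\epsilon_i}\le G_i$.

We prove by induction that, at the end of call $i$, no $b_j$ with $j>i$ has been expanded and $g(s_{goal})=G_i$.

During call $i$, as long as no such $b_j$ has been expanded, $OPEN$ contains a state with $f\le qG_i$. For $i=0$, this is the first unexpanded state of $\pi_0$. For $i>0$ it is the goal, whose value is at most $G_{i-1}=qG_i$. By (6), no $b_j$ with $j>i$ can be expanded during the call.

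Hence any finite value of $g(s_{goal})$ is one of $G_0,\dots,G_i$. The requirement $g(s_{goal})\le\rho G_i<qG_i$ leaves only $G_i$, which completes the induction.

The only solution path of cost $G_i$ is $\pi_i$. By Lemma 6(3), each $p_l$ is therefore expanded with each of the $m+1$ distinct values $g_{\pi_i}(p_l)$.

ARA\* does the same. In call $i$ it expands $b_i,p_1,\dots,p_N$ in turn, since each has least $f$-value in its queue and that value is below the current $g(s_{goal})$. It then stops by (6). ∎

**Proof of Theorem 5(b).** The argument above shows that $b_1$ is not expanded in call $0$. That call must end with a finite $g(s_{goal})$, which is therefore $G_0$. Call $1$ has weight $1$, so it must end with $g(s_{goal})=C^*=G_1$. Lemma 6(3) gives two expansions of every $p_l$. ∎

**Proof of Theorem 5(c).** Let $\Delta=2\delta$ and $m=\lceil1/\Delta\rceil-1$. For $0\le i\le m$, set
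$$G_i=1-i\Delta>0,\qquad H_i=1+i\Delta<2.$$
Use the graph of part (a) with these $G_i$ and with $0<\eta<G_m/(N+1)$. Replace the edge into the goal by new states $y_0,\dots,y_m$, edges $p_N\to y_i$ of cost $\eta$, and edges $y_i\to s_{goal}$ of cost $4$.

Let $h(b_i)=H_i-\eta$ and $h(y_i)=2i\Delta$, with $h=0$ elsewhere. All these values are below $2$, so $h$ is admissible. The path to $y_i$ through $b_j$ costs $G_j$. Taking $j=i$ shows that $F_1(y_i)\le H_i$.

Fix $i$. Since $g(s_{goal})>4>(1+\delta)H_i$, condition (2) forces $y_i$ to be expanded before the call ends. Up to and including its first expansion, (2) allows only expansions with
$$f\le(1+\delta)H_i<H_i+\Delta.$$
For $j>i$ we have $f(b_j)=H_j\ge H_i+\Delta$, so $b_j$ is not expanded in that period.

Thus $y_i$ is first expanded with $g(y_i)=G_j$ for some $j\le i$. Its $f$-value is then $H_i+(i-j)\Delta$, which forces $j=i$. This holds for every $i$. By Lemma 6(3), each $p_l$ is expanded with $m+1=\lceil1/(2\delta)\rceil$ distinct values. ∎
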